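\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\bn}{\bar n}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Tw}{Tw}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}

\title{The Hard-Core Model on Weak Bipartite Expanders:\\ All Fugacities from a Small Spectral Gap}
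\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an FPRAS and an efficient approximate sampler for the hard-core model, at every fugacity, on $\Delta$-regular bipartite graphs whose biadjacency matrix satisfies
\[
\sigma_2(M_G)\le(1-\eta)\Delta,
\]
provided that at most $\eta^A\Delta^3$ closed walks of length four start at each vertex. Here $A$ is an absolute constant and the gap $\eta\in(0,1/2]$ is arbitrary. Narang and Perkins obtained such algorithms for large $\Delta$ when $\sigma_2(M_G)\le c(\Delta^2/\log\Delta)^{1/3}$. Our theorem contains theirs, and for graphs of bounded codegree it allows $\sigma_2(M_G)$ to be as large as $\Delta-\Delta^{1-c}$.

Near the uniqueness threshold we prove a Bochner inequality for a localized marginal on one side of the graph. At larger fugacities we show that two independent samples from the same phase disagree only on small components. The key step is an extremal choice of external field, which converts a mean-field estimate for the free energy into density bounds on every set of vertices.
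\end{abstract}

\section{Introduction}

The hard-core model on a graph $G$ at fugacity $\lambda>0$ is the measure on the family $\mathcal I(G)$ of independent sets given by
\[
\mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{I\in\mathcal I(G)}\lambda^{|I|}.
\]
An \emph{FPRAS} returns $Z_G(\lambda)$ up to a factor $1\pm\varepsilon$ with probability at least $3/4$. An \emph{efficient sampler} returns a set whose law is within total variation distance $\varepsilon$ of $\mu_{G,\lambda}$. Both must run in time polynomial in $|V(G)|$ and $1/\varepsilon$. The degree and the fugacity are regarded as fixed.

For graphs of maximum degree $\Delta$, both tasks are tractable below $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ \cite{Wei}, a value slightly larger than $e/\Delta$. Above it they are intractable unless $\mathbf{NP}=\mathbf{RP}$ \cite{SS,GSV}. On bipartite graphs, counting above $\lambda_c(\Delta)$ is \#BIS-hard \cite{Cai}. Liu and Yin \cite{LY} recently approximated \#BIS in time $\exp(\widetilde O(n^{1/3}))$, but no FPRAS is known. Polynomial algorithms exist at large fugacity on expanders \cite{JKP,JPP,JMP} and on vertex-transitive graphs of low threshold rank \cite{Nar}. They exist at all fugacities on random regular bipartite graphs of large degree \cite{JKP,KOT}.

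Narang and Perkins \cite{NP} replaced randomness by a condition that can be checked. Let $G$ be $\Delta$-regular and bipartite, with sides $L,R$ of size $n$, and let $\sigma_2=\sigma_2(M_G)$ be the second singular value of its biadjacency matrix. For large $\Delta$ they cover all fugacities when
\begin{equation}\label{eq:NP}
\sigma_2\le c\bigl(\Delta^2/\log(e\Delta)\bigr)^{1/3}.
\end{equation}
This is very strong expansion. Already at $\sigma_2=\Delta/2$, their moderate-fugacity algorithm stops below $\lambda_c(\Delta)$, and their high-fugacity algorithm starts at a positive power of $\Delta$. We show that an arbitrarily small spectral gap suffices if four-cycles are not too abundant.

Write $\cd(v,v')=|N(v)\cap N(v')|$, so that $\cd(v,v)=\Delta$, and put
\[
\kappa(G)=\max_{v\in V(G)}\ \frac1{\Delta^3}\sum_{v'}\cd(v,v')^2\ \in[1/\Delta,1].
\]
The sum counts closed walks of length four from $v$. For $0<\eta\le1/2$, let $\cG_\Delta(\eta,\kappa)$ be the class of $\Delta$-regular bipartite graphs with $\sigma_2\le(1-\eta)\Delta$ and $\kappa(G)\le\kappa$. Both conditions are efficiently checkable.

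\begin{theorem}\label{thm:main}
There is an absolute constant $A$ such that, for all $\Delta\ge3$, $\eta\in(0,1/2]$ and $\lambda>0$, there are an FPRAS for $Z_G(\lambda)$ and an efficient sampler for $\mu_{G,\lambda}$ on $\cG_\Delta(\eta,\eta^A)$.
\end{theorem}

\begin{corollary}\label{cor:main}
For an absolute constant $c>0$, these algorithms exist at every fugacity on $\Delta$-regular bipartite graphs satisfying either of the following conditions.
\begin{enumerate}
\item[(i)] Distinct vertices have fewer than $D\le c\Delta$ common neighbors, and $\sigma_2\le(1-(D/\Delta)^c)\Delta$.
\item[(ii)] $\sigma_2\le c\Delta$.
\end{enumerate}
\end{corollary}

By (ii), the theorem contains the range \eqref{eq:NP} for large $\Delta$. By (i), the ratio $\sigma_2/\Delta$ may tend to one polynomially fast in $\Delta$. For example, the $k$th Cartesian power of a $d$-regular bipartite graph with $\sigma_2\le d/2$ and bounded codegree has bounded codegree and a gap between $1/(2k)$ and $1/k$. It is covered once $d\ge(2k)^{O(1)}$, although it violates \eqref{eq:NP} for every $k\ge2$.

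Large degree alone is not a useful substitute for the bound on $\kappa$. Replacing each vertex by $k$ copies preserves $\sigma_2/\Delta$ and gives partition function $Z_G((1+\lambda)^k-1)$. Hence an all-fugacity theorem for a given gap and large degree would hold for that gap in every degree. We do not optimize $A$, and our algorithms are randomized.

Theorem~\ref{thm:main} combines three results. In them $a=\Delta\log(1+\lambda)$, and \emph{tractable} means that an FPRAS and an efficient sampler exist.

\begin{theorem}\label{thm:crit}
There is an absolute constant $c_0>0$ such that the model is tractable on $\cG_\Delta(\eta,c_0\eta)$ whenever $\lambda\Delta\le e+c_0\eta$.
\end{theorem}

\begin{theorem}\label{thm:mid}
For every $K$ there is an $A$ such that the model is tractable on $\cG_\Delta(\eta,\eta^A)$ whenever $e+\eta^K\le a\le\eta^{-K}$.
\end{theorem}

\begin{theorem}\label{thm:high}
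There is an absolute constant $C_0$ such that the model is tractable on $\cG_\Delta(\eta,1)$ whenever $a\ge C_0\eta^{-2}\log(1/\eta)$.
\end{theorem}

\subsection{One-Sided Localization and the Critical Window}

For Theorem~\ref{thm:crit} we sum out one side, as in \cite{CLY,KOT}, and apply the discrete Gaussian localization of \cite{NP}. We localize the number of uncovered vertices instead of the left-right imbalance. With this choice, the Bochner method \cite{BCDP,KKO,GJ} loses essentially nothing up to $\lambda\Delta=e$, wherever the localization is centered. To pass this point we keep the second-derivative term, which is discarded when one derives the mixing criterion of \cite{CCCYZ}. This term lets us use the spectral gap of the whole graph, even though a given configuration exposes only a subgraph.

\subsection{Disagreement Percolation within a Phase}

Beyond the critical window there are two phases. To sample from one, it is enough to show that two independent samples from it disagree on small components. This reduction combines disagreement percolation \cite{vdBS}, canonical paths that switch components \cite{JS,DGM}, and annealing under weak Poincar\'e inequalities \cite{HMRW}. Galanis and \v Stefankovi\v c \cite{GS} recently used equilibrium disagreements for low-temperature sampling, including for the bipartite hard-core model. We claim no novelty for the reduction. Our contribution is the percolation estimate for every graph in the class.

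Mean-field theory predicts densities $x_*/\Delta$ and $y_*/\Delta$ on the two sides, with $x_*y_*<1$, so the disagreements should be subcritical. Hadas and Peled \cite{HP} proved long-range order from local and global expansion. Keevash \cite{Kee} reached the sharp constant on $\mathbb Z^d$, using the same mean-field function and a low-rank net similar to ours. We need density bounds on sets of every size, with no symmetry available. We obtain them by tilting the measure on a set that violates the desired bound the most. By maximality the bound then holds outside that set, and a mean-field calculation inside it gives a contradiction. At high fugacity, a container argument in the style of Sapozhenko (see \cite{JPP}) replaces this step.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects the general tools. Sections~\ref{sec:crit}, \ref{sec:mid} and~\ref{sec:high} treat the three ranges of fugacity in turn. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are deduced in Subsection~\ref{sec:match}.

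\section{Preliminaries}\label{sec:prelim}

Put $M=M_G\in\{0,1\}^{L\times R}$, $P=M/\Delta$ and $\bn=n/\Delta$, and fix an order on the vertices. For a vector $h$ write $h(Y)=\sum_{v\in Y}h_v$. A quantity is \emph{negligible} if it is $e^{-\Omega(n)}$, at a rate that may depend on $\Delta,\eta,\lambda$. The notation $o(1)$ also refers to $n\to\infty$. Enumeration takes polynomial time if $n$ is bounded or if $\varepsilon\le e^{-cn}$ for a fixed $c>0$. We may therefore assume that $n$ is large and $\log(1/\varepsilon)/n$ is small, and ignore negligible errors.

\subsection{Spectral graph theory}

\begin{lemma}\label{lem:spec}
If $\sigma_2\le(1-\eta)\Delta$, then every $f\in\mathbb R^R$ with mean $\bar f$ satisfies
\begin{equation}\label{eq:gap}
\|Pf\|_2^2\le\|f\|_2^2-\eta\|f-\bar f\|_2^2,
\end{equation}
and similarly for $P^{\mathsf T}$. Also $\kappa(G)\le\Delta/n+\sigma_2^2/\Delta^2$.
\end{lemma}

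\begin{proof}
Splitting off the constant part gives $\|Pf\|_2^2\le n\bar f^2+(\sigma_2/\Delta)^2\|f-\bar f\|_2^2$. This implies \eqref{eq:gap}. The choice $f=\one_{N(v)}$ gives the second assertion.
\end{proof}

\subsection{One-sided marginals}

For an independent set $I$ write $X=I\cap L$ and $Y=I\cap R$. Let $\mu_{a,b}$ be the hard-core measure with fugacity $\lambda_L=e^{a/\Delta}-1$ on $L$ and $\lambda_R=e^{b/\Delta}-1$ on $R$. Our target is $\mu_{a,a}$. Given $Y$, the vertices of $L\setminus N(Y)$ are occupied independently, so $Y$ has law
\[
\nu(Y)\propto\lambda_R^{|Y|}\exp\bigl(a|L\setminus N(Y)|/\Delta\bigr).
\]
This law is log-supermodular, and it remains so after pinning vertices or tilting by $e^{h(Y)}$. By the FKG inequality \cite{FKG}, increasing functions then have nonnegative covariance. The tilted law is stochastically dominated by the product measure with odds $\lambda_Re^{h_v}$.

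Let $Y_v$ be the indicator of $v\in Y$, and $\rho_v=\E Y_v$. For each of these laws and each $E\subseteq R$,
\begin{equation}\label{eq:newman}
0\le\PP(Y\cap E=\varnothing)-\prod_{v\in E}(1-\rho_v)\le\sum_{v\ne v'\in E}\Cov(Y_v,Y_{v'}).
\end{equation}
This is a form of Newman's inequality \cite{New}. It follows by induction on $|E|$, because both $-\prod(1-Y_v)$ and $\sum Y_v+\prod(1-Y_v)$ are increasing.

\subsection{Glauber dynamics and a Bochner identity}

Let $\nu$ be any positive measure on subsets of $R$. Let $\cL$ generate the chain that deletes each element at rate $1$ and adds $v\notin Y$ at rate $r_v=r_v(Y)=\nu(Y+v)/\nu(Y)$. For a function $f$ and distinct $v,v'\notin Y$, define
\[
g_v=f(Y+v)-f(Y),\qquad g_{vv'}=g_v(Y+v')-g_v(Y),\qquad \Psi_{vv'}=\frac{r_v(Y+v')}{r_v(Y)}-1.
\]
Set $r_v=g_v=0$ for $v\in Y$, and let $w_v=r_vg_v$. The Dirichlet form is $\cE=\E\sum_vr_vg_v^2$. Put $\cH=\E\sum_{v\ne v'}r_vr_{v'}(1+\Psi_{vv'})g_{vv'}^2\ge0$.

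\begin{lemma}[see \cite{BCDP,KKO,GJ}]\label{lem:bochner}
$\E(\cL f)^2=\cE+\cH+\E\|w\|_2^2-\E\sum_{v\ne v'}\Psi_{vv'}w_vw_{v'}$.
\end{lemma}

\begin{proof}
Write $\cL=\sum_v\cL_v$ according to the updated vertex. Then $\E(\cL_vf)^2=\E(r_vg_v^2+w_v^2)$. For $v\ne v'$, summing over the four states of these two vertices gives
$\E[\cL_vf\,\cL_{v'}f]=\E\, r_vr_{v'}[(1+\Psi_{vv'})g_{vv'}^2-\Psi_{vv'}g_vg_{v'}]$.
\end{proof}

If $\E(\cL f)^2\ge c\,\cE$ for all $f$, then testing on eigenfunctions shows that the spectral gap is at least $c$.

\subsection{Sampling within a phase}

Given independent sets $I,I'$, order the components of $G[I\triangle I']$ by their least vertices. The $j$th pair of \emph{hybrids} $(I_j,I_j')$ is obtained by exchanging $I$ and $I'$ on the first $j$ components. This map is an involution on pairs of independent sets. It preserves the union and the intersection, and hence the product of the weights.

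\begin{proposition}\label{prop:phase}
Fix $\Delta$ and $a\ge1$, and let $b_0=1/(4a)$. For each graph in a family, let $\Omega\subseteq\mathcal I(G)$ be recognizable in polynomial time, with $\mu_{a,b_0}(\Omega)\ge1/2$. Let $I=X\cup Y$ and $I'=X'\cup Y'$ be independent samples from $\pi_b=\mu_{a,b}(\cdot\mid\Omega)$. Suppose that for some $c>0$, uniformly in $b\in[b_0,a]$:
\begin{enumerate}
\item[(i)] except with negligible probability, all hybrids lie in $\Omega$;
\item[(ii)] for $\ell\le cn$, the probability that $G[X\cup Y']$ has a component with at least $\ell$ vertices is $O(ne^{-c\ell})$.
\end{enumerate}
Then there are an FPRAS for $\sum_{I\in\Omega}\lambda^{|I|}$ and an efficient sampler for $\pi_a$.
\end{proposition}

\begin{proof}
There are at most $ne^{O(\ell)}$ connected sets $C$ with fewer than $\ell$ vertices, and they can be listed in time $ne^{O(\ell)}$. Let $Q$ be the lazy Metropolis chain for $\pi_b$ that proposes $I\triangle C$ for a uniformly chosen such $C$. Each move within $\Omega$ has probability at least $e^{-O(\ell)}/n$.

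Every component of $G[I\triangle I']$ lies in $X\cup Y'$ or in $X'\cup Y$. Consider the event that all components have fewer than $\ell$ vertices and all hybrids lie in $\Omega$. On it, $I=I_0,I_1,\dots$ is a path of $Q$ ending at $I'$. By the involution, the probability that this event holds and $I_j=J$ is at most $\pi_b(J)$. Cauchy--Schwarz along the path gives, after decreasing $c$ if necessary,
\[
\Var_{\pi_b}f\le n^3e^{O(\ell)}\cE_Q(f)+O(ne^{-c\ell})\|f\|_\infty^2,
\]
where $\cE_Q$ is the Dirichlet form of $Q$. We have $\cE_Q(Q^sf)\le\|f\|_\infty^2/s$. Take $\ell=O(\log(n/\varepsilon))$. From any initial density bounded by $e$, the chain then reaches any prescribed error $(\varepsilon/n)^{O(1)}$ in polynomial time.

For $b\le b_0$, the total influence on a vertex is at most $a$ in $L$ and at most $b$ in $R$. Since $ab\le1/4$, path coupling with one weight for each side shows that Glauber dynamics for $\mu_{a,b}$ mixes rapidly. Annealing and rejection thus give counting and sampling for $\pi_{b_0}$.

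Now raise $\lambda_R$ to $\lambda$ in $O(n)$ steps of ratio at most $1+1/n$, running $Q$ after each step. Consecutive measures have relative density at most $e$, and total variation errors add, so we can sample each of them. Ratios of consecutive partition functions are expectations of variables in $[1,e]$, and we estimate them by sample means.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{sec:crit}

Let $\kappa=c_0\eta$, so that $1/\Delta\le\kappa$. By \cite{Wei} we may assume $\lambda\Delta\ge e$. For small $c_0$ we then have $5/2\le a\le\lambda\Delta\le3$. Implied constants in the next subsection are absolute.

\subsection{Localized one-sided measures}

Write $U=L\setminus N(Y)$. For $0<t\le\lambda$ and an integer $k\in[-n,2n]$, define
\[
\nu_{t,k}(Y)=\frac{t^{|Y|}}{\mathcal Z_k(t)}\exp\left(\frac{a|U|}{\Delta}-\frac{(|U|-k)^2}{8n\Delta}\right).
\]
We use the notation of Lemma~\ref{lem:bochner} for this measure. Put
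\[
z=\frac a\Delta-\frac{|U|-k}{4n\Delta}\in\Bigl[\frac2\Delta,\frac4\Delta\Bigr],\qquad d_v=|N(v)\cap U|,\qquad c_{vv'}=|N(v)\cap N(v')\cap U|,
\]
and $\phi_v=zd_v\in[0,4]$. Adding $v$ lowers $|U|$ by $d_v$, and adding both $v$ and $v'$ lowers it by $d_v+d_{v'}-c_{vv'}$. Hence
\begin{equation}\label{eq:rates}
r_v\le\lambda e^{-\phi_v},\qquad \log(1+\Psi_{vv'})=zc_{vv'}-\frac{d_vd_{v'}}{4n\Delta}+O\Bigl(\frac{c_{vv'}}n\Bigr).
\end{equation}
For $u\in L$, let $V_u=V_u(Y)$ be the variance of $w_v$ over a uniformly random $v\in N(u)$. We first show that the uncovered vertices control all of these variances.

\begin{lemma}\label{lem:uncover}
$\E\sum_{u\in L}V_u=O\bigl(\E\sum_{u\in U}V_u+\cH/\Delta+\kappa\,\E\|w\|_2^2\bigr)$.
\end{lemma}

\begin{proof}
Fix $u$, let $\one_j$ indicate that $|Y\cap N(u)|=j$, and put
\[
D_u=\frac1\Delta\sum_{v,v'\in N(u)}r_{v'}\bigl(w_v(Y+v')-w_v(Y)\bigr)^2.
\]
Detailed balance and the bound $\sum_{v'\in N(u)}r_{v'}\le3$ give
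\[
(j+1)\E[\one_{j+1}V_u]=\E\Bigl[\one_j\sum_{v'\in N(u)}r_{v'}V_u(Y+v')\Bigr]\le6\E[\one_jV_u]+2\E[\one_jD_u].
\]
Iterating and summing over $j$ yields $\E V_u\le e^6(\E[\one_0V_u]+2\E D_u)$.

It remains to bound $\E\sum_uD_u$, in which the pair $v,v'$ has coefficient $\cd(v,v')/\Delta\le1$. Pairs with $v=v'$ contribute at most $\lambda\E\|w\|_2^2$. For distinct $v,v'\notin Y$,
\[
w_v(Y+v')-w_v(Y)=r_v(1+\Psi_{vv'})g_{vv'}+\Psi_{vv'}w_v.
\]
The first term contributes $O(\cH/\Delta)$, because $r_v(1+\Psi_{vv'})\le\lambda$. If $\cd(v,v')\ge1$ and $n\ge\Delta^2$, then $\Psi_{vv'}=O(\cd(v,v')/\Delta)$. Since $\lambda\sum_{v'}(\cd(v,v')/\Delta)^3\le3\kappa$, the second term contributes $O(\kappa)\E\|w\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:critgap}
The generator $\cL$ for $\nu_{t,k}$ has spectral gap $\Omega(\eta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rates}, $\Psi_{vv'}$ differs from $zc_{vv'}-d_vd_{v'}/(4n\Delta)$ by $O(c_{vv'}^2/\Delta^2+c_{vv'}/n+\Delta^2/n^2)$. These errors, and the diagonal entries of the approximating matrix, have absolute row sums $O(\kappa\Delta)$. Therefore
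\begin{align}
\frac1\Delta\sum_{v\ne v'}\Psi_{vv'}w_vw_{v'}
&\le\frac z\Delta\sum_{u\in U}(Mw)_u^2-\frac{(\sum_vd_vw_v)^2}{4n\Delta^2}+O(\kappa)\|w\|_2^2\notag\\
&\le\sum_v\phi_vw_v^2-\sum_{u\in U}V_u-\frac{(\sum_v\phi_vw_v)^2}{64n}+O(\kappa)\|w\|_2^2.\label{eq:Q}
\end{align}
The second line uses $(Mw)_u^2=\Delta\sum_{v\in N(u)}w_v^2-\Delta^2V_u$. On the other hand, \eqref{eq:rates} and the inequality $e^{\phi-1}\ge\phi+(\phi-1)^2/e$ for $\phi\ge0$ give
\[
\frac{r_vg_v^2}\Delta\ge\frac{e^{\phi_v}w_v^2}{\lambda\Delta}\ge\Bigl(\phi_v+\frac{(\phi_v-1)^2}e-O(c_0\eta)\Bigr)w_v^2.
\]
Also $(\sum w_v)^2\le2(\sum\phi_vw_v)^2+2n\sum(\phi_v-1)^2w_v^2$. Substituting these bounds in Lemma~\ref{lem:bochner}, we get
\begin{equation}\label{eq:three}
\frac{\E(\cL f)^2}\Delta\ge\frac\cH\Delta+\E\sum_{u\in U}V_u+\frac{\E(\sum_vw_v)^2}{128n}-O(c_0\eta)\E\|w\|_2^2.
\end{equation}
Since $\sum_{u\in L}V_u=\|w\|_2^2-\|Pw\|_2^2$, inequality \eqref{eq:gap} gives $\eta\|w\|_2^2\le\sum_{u\in L}V_u+(\sum_vw_v)^2/n$. By Lemma~\ref{lem:uncover}, the first three terms on the right of \eqref{eq:three} therefore sum to $\Omega(\eta)\E\|w\|_2^2$ when $c_0$ is small. Decreasing $c_0$ further, we obtain $\Delta\E\|w\|_2^2=O(1/\eta)\E(\cL f)^2$. Finally, Lemma~\ref{lem:bochner} and \eqref{eq:Q} give
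\[
\cE\le\E(\cL f)^2+O(\Delta)\E\|w\|_2^2=O(1/\eta)\E(\cL f)^2.\qedhere
\]
\end{proof}

\subsection{The algorithms}

The rates of $\cL$ are at most one, and $\log(1/\min\nu_{t,k})=O(n\log(2/t))$. Lemma~\ref{lem:critgap} thus gives a polynomial-time sampler for $\nu_{t,k}$. Annealing in $t$, starting where $(1+t)^n$ is close to one, gives an FPRAS for $\mathcal Z_k(\lambda)$.

We finish as in \cite[Section~3]{NP}. The sum $\Theta=\sum_{k\in\mathbb Z}e^{-(j-k)^2/(8n\Delta)}$ does not depend on the integer $j$. For $0\le j\le n$, its terms with $k\notin[-n,2n]$ have negligible total. Up to a negligible relative error, therefore,
\[
Z_G(\lambda)=\Theta^{-1}\sum_{k=-n}^{2n}\mathcal Z_k(\lambda),
\]
and the law of $Y$ is the corresponding mixture of the $\nu_{\lambda,k}$. To count, estimate every summand. To sample, choose $k$ according to these estimates, draw $Y$ from $\nu_{\lambda,k}$, and then draw $X$ given $Y$. This proves Theorem~\ref{thm:crit}.

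\section{Proof of Theorem~\ref{thm:mid}}\label{sec:mid}

Let $e+\eta^K\le a\le\eta^{-K}$, $1/(4a)\le b\le a$ and $B=10a$. We write $x\lesssim y$ or $x=O^*(y)$ if $|x|\le\eta^{-K'}y$ for some $K'$ depending only on $K$. Choose parameters
\[
\eta\gg\delta\gg\beta\gg\tau\gg\zeta\gg\gamma\gg\xi,
\]
each a sufficiently large fixed power of the preceding one. The exponents hidden in $O^*$ will not depend on these choices. Put
\[
\theta=\xi^2,\qquad\kappa=\theta^3=\eta^A,\qquad\Gamma=\beta\gamma/(2\theta)\ge1/\xi,
\]
which defines $A$, and let $G\in\cG_\Delta(\eta,\kappa)$. Recall that $1/\Delta\le\kappa$. Call $v,v'$ \emph{twins} if $\cd(v,v')\ge\theta\Delta$. The set $\Tw(v)$ of twins of $v$ contains $v$ and has size at most $\kappa\Delta/\theta^2=\theta\Delta$.

\subsection{The mean-field approximation}

Let $S_b(y)=y\log(eb/y)$, and define
\[
J(x,y)=S_a(x)+S_b(y)-xy,\qquad\varphi(y)=\max_{x\ge0}J(x,y)=S_b(y)+ae^{-y}.
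\]

\begin{lemma}\label{lem:J}
The maximum $J_*$ of $J$ is attained at a point with $x_*=ae^{-y_*}$ and $y_*=be^{-x_*}$, for which each of $x_*-1$, $1-y_*$ and $1-x_*y_*$ is $\gtrsim1$. On $[0,B]^2$,
\[
J_*-J(x,y)\gtrsim\dist\bigl((x,y),\{(x_*,y_*),(y_*,x_*)\}\bigr)^2.
\]
\end{lemma}

\begin{proof}
Choose $s>0$ with $a=(s/\sinh s)e^{s\coth s}$. The right side is unbounded and equals $e+O(s^2)$ near zero, so $s$ exists and $s\gtrsim1$. The points $y_\pm=s\coth s\pm s$ satisfy $y_\pm=ae^{-y_\mp}$ and $y_+y_-=(s/\sinh s)^2$. Each of $y_+-1$, $1-y_-$ and $1-y_+y_-$ is $\gtrsim1$.

We have $\varphi''(y)=(aye^{-y}-1)/y$. The function $aye^{-y}$ increases up to $1$, then decreases, and equals $y_+y_-$ at $y_\pm$. So $\varphi$ is concave, then convex, then concave, and $-\varphi''\gtrsim1$ on $(0,y_-+r]\cup[y_+-r,B]$ for some $r\gtrsim1$. If $b=a$, then $y_\pm$ are critical points with the common value $y_++y_-+y_+y_-$. Between them $\varphi$ first decreases and then increases. Hence in this case $\varphi(y_-)-\varphi(y)\gtrsim\dist(y,\{y_-,y_+\})^2$ on $[0,B]$.

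Passing to general $b$ subtracts $y\log(a/b)$ from $\varphi$. Let $y_*$ be the critical point in $(0,y_-]$, and put $x_*=ae^{-y_*}\ge y_+$. Then $x_*y_*\le y_+y_-$, and
\[
\varphi(y_*)-\varphi(y)\gtrsim\begin{cases}(y-y_*)^2,&y\le y_-,\\(y_--y_*)^2+\dist(y,\{y_-,y_+\})^2,&y_-\le y\le B.\end{cases}
\]
To finish, note that $\varphi$ decreases beyond $b$, that $\varphi(y)-J(x,y)\ge(x-ae^{-y})^2/(2B)$ on $[0,B]^2$, and that $y\mapsto ae^{-y}$ is $a$-Lipschitz and exchanges $y_+$ with $y_-$.
\end{proof}

From now on we use the inequalities $y_*<1<x_*$ only in the form that $1$ separates $x_*$ from $y_*$ with margin $\gtrsim1$, until Subsection~\ref{sec:midalg}. Thus every lemma below about $Y$ also holds for $X$, after exchanging $(L,a,x_*)$ with $(R,b,y_*)$ and keeping $B$ fixed.

For $W\subseteq R$, $U\subseteq L$ and a field $h\in\mathbb R^W$, the \emph{model} $(W,U,h)$ is the measure with partition function
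\[
Z(W,U,h)=\sum_{Y\subseteq W}\lambda_R^{|Y|}\exp\bigl(h(Y)+a|U\setminus N(Y)|/\Delta\bigr).
\]
Its \emph{profile} is the vector $(\Delta\rho_v)_{v\in W}$. For $y\in[0,B]^W$, extended by zero, put
\[
\Phi_{W,U,h}(y)=\sum_{v\in W}\bigl(S_b(y_v)+h_vy_v\bigr)+a\sum_{u\in U}e^{-(Py)_u},\qquad\Phi=\Phi_{R,L,0}.
\]
With $f=e^{-y/2}$, Jensen's inequality gives $e^{-(Py)_u}\le(Pf)_u^2$. So by \eqref{eq:gap},
\begin{equation}\label{eq:Phi}
\Phi(y)\le\sum_v\varphi(y_v)-a\eta\|f-\bar f\|_2^2,
\end{equation}
with equality for constant $y$. In particular $\max\Phi=nJ_*$. Moreover,
\begin{equation}\label{eq:QG}
nJ_*-\Phi(y)\gtrsim\min\{\|y-y_*\|_2^2,\|y-x_*\|_2^2\}.
\end{equation}
To see this, round each coordinate to the nearer of $x_*,y_*$. By Lemma~\ref{lem:J}, the first term of \eqref{eq:Phi} controls the squared rounding error. Since $|e^{-x_*/2}-e^{-y_*/2}|\gtrsim1$, the second term then controls the number of coordinates rounded to the less frequent value.

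The next proof combines correlation inequalities with a small field; compare \cite{BvS} for Ising models.

\begin{lemma}\label{lem:MF}
If $\|h\|_\infty\le1$, then $\Delta\log Z(W,U,h)=\max\Phi_{W,U,h}+O^*(\xi|W|)$. Moreover, for some $s\in[0,\xi]$, the profile of $(W,U,h+s)$ maximizes $\Phi_{W,U,h}$ up to an error $O^*(\xi|W|)$.
\end{lemma}

\begin{proof}
The Gibbs variational principle, applied to the product measure with marginals $y/\Delta$, gives $\Delta\log Z(W,U,h)\ge\Phi_{W,U,h}(y)-O^*(|W|/\Delta)$.

In the model $(W,U,h+s)$ we have $\frac{d}{ds}\E|Y|=\Var|Y|$ and $\E|Y|\le B|W|/\Delta$. Choose $s\in[0,\xi]$ with $\Var|Y|\le B|W|/(\xi\Delta)$, and let $y$ be the resulting profile. Write $\log Z$ as entropy plus expected log-weight. Subadditivity of entropy and \eqref{eq:newman} give
\[
\Delta\log Z(W,U,h)\le\Delta\log Z(W,U,h+s)\le\Phi_{W,U,h}(y)+O^*(\xi|W|)+a\sum_{v\ne v'}\cd(v,v')\Cov(Y_v,Y_{v'}).
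\]
All covariances are nonnegative, so pairs that are not twins contribute at most $\theta\Delta\Var|Y|\le B\xi|W|$ to the last sum. There are at most $\theta\Delta|W|$ twin pairs, and each contributes at most $\Delta(B/\Delta)^2$. Both assertions follow.
\end{proof}

\subsection{The two phases}

Say that $I$ has \emph{type} $(x,y)$ if $|X|/\bn$ and $|Y|/\bn$ are within $\beta/2$ of $x$ and $y$, respectively.

\begin{lemma}\label{lem:types}
Under $\mu_{a,b}$, the probability of having neither type $(x_*,y_*)$ nor type $(y_*,x_*)$ is at most $e^{-\zeta\bn}$. The probability of type $(x_*,y_*)$ is at least $e^{-O^*(\xi)\bn}$.
\end{lemma}

\begin{proof}
Suppose that $\nu(|Y|=m)\ge e^{-2\zeta\bn}$. Binomial domination gives $m\lesssim\bn$. Form $T$ by keeping each point of $Y$ independently with probability $\tau$, as in the field dynamics of \cite{CFYZ}. Let $k$ be a mode of $\mathrm{Bin}(m,\tau)$, so that $\PP(|T|=k)\ge e^{-2\zeta\bn}/(n+1)$. If $|j-m|>\tau\bn$, Hoeffding's inequality gives
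\[
\PP(|T|=k\mid|Y|=j)\le\exp\bigl(-\tau^4\bn^2/(m+\tau\bn)\bigr)\le e^{-4\zeta\bn}.
\]
So there is a set $T$ of size $k$, given which $\bigl||Y|-m\bigr|>\tau\bn$ has probability at most $e^{-\zeta\bn}$.

Given $T$, the set $Y\setminus T$ follows the model $(R\setminus T,L\setminus N(T),\log(1-\tau))$. An extra field $s\in[0,\xi]$ multiplies this law by a density of $L^2$ norm $e^{O^*(\xi)\bn}$. By Cauchy--Schwarz the mean size remains $m+O^*(\tau\bn)$. Since $|T|$ and $|N(T)|$ are $O^*(\tau n)$, the functional of this model is uniformly within $O^*(\tau n)$ of $\Phi$. Lemma~\ref{lem:MF} therefore provides a vector $y$ with mean $m/\bn+O^*(\tau)$ and $\Phi(y)\ge nJ_*-O^*(\tau n)$. By \eqref{eq:QG}, $m/\bn$ is within $O^*(\sqrt\tau)\le\beta/4$ of $x_*$ or $y_*$. The other values of $|Y|$ have total probability at most $(n+1)e^{-2\zeta\bn}$.

Lemma~\ref{lem:MF} and \eqref{eq:Phi} remain valid when both fugacities are multiplied by $e^{\pm\tau}$. Together with Lemma~\ref{lem:J} they give
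\[
\bn^{-1}\log\E e^{\pm\tau|I|}=\max_{x,y}\{J(x,y)\pm\tau(x+y)\}-J_*+O^*(\xi)\le\pm\tau(x_*+y_*)+O^*(\tau^2).
\]
Hence $|I|/\bn$ is within $\beta/4$ of $x_*+y_*$, except with probability $2e^{-\tau\beta\bn/8}$. This proves the first assertion.

By Lemma~\ref{lem:MF} and its proof, the product measure with marginals $y_*/\Delta$ has relative entropy $O^*(\xi)\bn$ with respect to $\nu$. It gives probability $1-o(1)$ to the event $\bigl||Y|/\bn-y_*\bigr|\le\beta/2$. So this event has $\nu$-probability at least $e^{-O^*(\xi)\bn}$, and the second assertion follows from the first.
\end{proof}

Let $\cW$ be the event $\bigl||Y|/\bn-y_*\bigr|\le\beta$, and let $\cW^\circ$ be the same event with $\beta/2$. Put $\bar\nu=\nu(\cdot\mid\cW)$. For $h\in[0,\gamma]^R$, let $\bar\nu_h\propto\bar\nu e^{h(Y)}$. Its density with respect to $\nu$ is at most $e^{O^*(\gamma)\bn}$, so $\cW^\circ$ fails under $\bar\nu_h$ with negligible probability. Conditioning on $\cW$ destroys log-supermodularity, but almost preserves the FKG inequality.

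\begin{lemma}\label{lem:aFKG}
Increasing functions $f,g:2^R\to[0,1]$ satisfy $\Cov_{\bar\nu_h}(f,g)\ge-e^{-\zeta\bn/2}$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be independent samples from $\nu$ tilted by $h$. Given $Y\cup Y'$ and $Y\cap Y'$, the law of $Y\setminus Y'$ is log-supermodular and symmetric under exchanging the samples. The differences $f(Y)-f(Y')$ and $g(Y)-g(Y')$ increase with $Y\setminus Y'$ and have conditional mean zero. By FKG, their product has nonnegative integral over the event
\[
\mathcal D=\bigl\{\bigl|(|Y|+|Y'|)/\bn-2y_*\bigr|\le2\beta\bigr\}\supseteq\cW\times\cW.
\]
On $\mathcal D\setminus(\cW\times\cW)$, one of $|Y|/\bn$ and $|Y'|/\bn$ is more than $\beta/2$ from both $x_*$ and $y_*$. On $\mathcal D$, the tilt changes weights by a factor $e^{O^*(\gamma)\bn}$. By Lemma~\ref{lem:types}, the probability of $\mathcal D\setminus(\cW\times\cW)$ is thus at most $e^{-\zeta\bn/2}$ times that of $\cW\times\cW$. The covariance is half the average of the product over $\cW\times\cW$.
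\end{proof}

\subsection{Local density bounds from an extremal field}

Put $t=y_*+\delta$, and consider the convex function
\[
\Lambda(h)=\log\E_{\bar\nu}e^{h(Y)}-t\,h(R)/\Delta,\qquad h\in[0,\gamma]^R.
\]
It attains its maximum at some vertex $\gamma\one_W$ of the cube. Write $\E_W$ for expectation under $\bar\nu_{\gamma\one_W}$. Maximality gives
\begin{equation}\label{eq:outside}
\log\E_We^{h(Y)}\le t\,h(R)/\Delta\qquad\text{for all }h\in[0,\gamma]^R\text{ vanishing on }W.
\end{equation}
Convexity and $\Lambda(\gamma\one_W)\ge\Lambda(0)=0$ give
\begin{equation}\label{eq:inside}
\E_W|Y\cap W|\ge t|W|/\Delta.
\end{equation}
We will show that $W$ is empty. First we extend \eqref{eq:outside} to nonlinear statistics. For $E\subseteq R$ put
\[
\chi(E)=e^{-t|E|/\Delta}-\one\{Y\cap E=\varnothing\}.
\]

\begin{lemma}\label{lem:cover}
Let $E_i\subseteq R\setminus W$ be sets of size at most $\Delta$, and let $\omega_i\ge0$. Suppose that the \emph{load} $c=\sum_i\omega_i\one_{E_i}$ is at most $\beta\gamma$ at every vertex. Then
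\[
\log\E_W\exp\Bigl(\sum_i\omega_i\chi(E_i)\Bigr)\le O^*(\beta)\sum_i\omega_i+o(1).
\]
\end{lemma}

\begin{proof}
Let $g(Y)=\sum_i\omega_i\one\{Y\cap E_i\ne\varnothing\}$. Both $g(Y)$ and $c(Y)-g(Y)$ are nonnegative and increasing. Let $\E'$ and $\rho$ denote the expectation and marginals of $\bar\nu_{\gamma\one_W+c}$. By convexity and Lemma~\ref{lem:aFKG},
\[
\log\E_We^g\le\frac{\E_W[ge^g]}{\E_We^g}=\frac{\E'[ge^{g-c(Y)}]}{\E'e^{g-c(Y)}}\le\E'g+o(1),
\]
since $g\le n$ and the last denominator is at least $e^{-O^*(\gamma)\bn}$. Lemma~\ref{lem:aFKG} also gives the left inequality of \eqref{eq:newman} up to a negligible error. Hence
\[
\E'g\le\sum_i\omega_i\bigl(1-(1-t/\Delta)^{|E_i|}\bigr)+\sum_vc_v(\rho_v-t/\Delta)_++o(1).
\]
Let $c'_v=c_v/(2\beta)$ if $\rho_v>t/\Delta$, and $c'_v=0$ otherwise. Then $c+c'\le\gamma$, so Jensen's inequality and \eqref{eq:outside} give
\[
\langle c',\rho\rangle\le\log\E'e^{c'(Y)}\le\log\E_We^{c(Y)+c'(Y)}\le t\bigl(c(R)+c'(R)\bigr)/\Delta.
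\]
Thus $\sum_vc_v(\rho_v-t/\Delta)_+\le2\beta t\,c(R)/\Delta\le2\beta t\sum_i\omega_i$. Finally, $(1-t/\Delta)^{|E_i|}=e^{-t|E_i|/\Delta}+O^*(1/\Delta)$.
\end{proof}

\begin{proposition}\label{prop:empty}
$W=\varnothing$. Thus Lemma~\ref{lem:cover} holds for $\bar\nu$ and arbitrary sets $E_i\subseteq R$ of size at most $\Delta$.
\end{proposition}

\begin{proof}
Suppose that $W\ne\varnothing$. We derive a contradiction to \eqref{eq:inside} from three claims.

\begin{claim}\label{cl:small}
$|W|<\beta^2n$.
\end{claim}

\begin{proof}
The field $h=\gamma(\one_W-|W|/n)$ is orthogonal to the constants and has norm at most $\gamma\sqrt n$. By \eqref{eq:QG}, $\max\Phi_{R,L,h}\le nJ_*+O^*(\gamma^2n)$. Lemmas~\ref{lem:MF} and~\ref{lem:types} then give $\log\E_{\bar\nu}e^{h(Y)}\le O^*(\gamma^2)\bn$. On $\cW$ we have $\gamma|Y\cap W|\le h(Y)+\gamma(y_*+\beta)|W|/\Delta$. Therefore
\[
0\le\Delta\Lambda(\gamma\one_W)\le O^*(\gamma^2n)-\gamma(\delta-\beta)|W|.\qedhere
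\]
\end{proof}

The second claim says that the configuration outside $W$ covers hardly more than independent points of density $t/\Delta$ would. For $u\in L$ and $d\in[0,B]^W$ put
\[
\chi_u=\chi(N(u)\setminus W),\qquad\omega_u(d)=e^{-t(P\one_W)_u}\bigl(1-e^{-(Pd)_u}\bigr),\qquad\Err=\sup_d\sum_u\chi_u\omega_u(d).
\]

\begin{claim}\label{cl:err}
$\E_W\Err\lesssim\beta|W|$.
\end{claim}

\begin{proof}
Call $u$ \emph{dense} if $(P\one_W)_u>\beta$, and \emph{sparse} otherwise. There are at most $|W|/\beta$ dense vertices. Note that $\sum_u\omega_u(d)\le\sum_u(Pd)_u\le B|W|$.

For sparse $u$ we have $\omega_u(d)=(1+O^*(\beta))(Pd)_u$. The sparse vertices therefore contribute at most
\[
B\sum_{v\in W}(D_v)_++O^*(\beta|W|),\qquad\text{where }D_v=\frac1\Delta\sum_{u\in N(v)\text{ sparse}}\chi_u.
\]
Define $D_v'$ in the same way from the sets $N(u)\setminus(W\cup\Tw(v))$. Then $D_v\le D_v'$ unless $Y$ meets $\Tw(v)\setminus W$. This has probability at most $t\theta$, by \eqref{eq:outside} and Jensen's inequality. With weights $\Gamma/\Delta$, the new sets have load at most $\Gamma\theta\le\beta\gamma$. So Lemma~\ref{lem:cover} gives
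\[
\E_W(D_v)_+\le t\theta+\Gamma^{-1}\log\bigl(1+\E_We^{\Gamma D_v'}\bigr)\lesssim\beta.
\]

For the dense vertices we use a net. Let $P_W$ consist of the columns of $P$ indexed by $W$. Then $\operatorname{tr}\bigl((P_W^{\mathsf T}P_W)^2\bigr)\le\kappa|W|/\Delta$, so at most $r=\kappa|W|/(\Delta\beta^8)$ singular values of $P_W$ exceed $\beta^2$. Project $[0,B]^W$ onto the span of the corresponding right singular vectors. Choose $\mathcal N\subseteq[0,B]^W$, of size at most $(3/\beta^2)^r$, whose projection is a $\beta^2B\sqrt{|W|}$-net of the image. Every $d$ has some $d'\in\mathcal N$ with $\|P(d-d')\|_2\le2\beta^2B\sqrt{|W|}$. By Cauchy--Schwarz,
\[
\sum_{u\text{ dense}}|\omega_u(d)-\omega_u(d')|\le2\beta^{3/2}B|W|.
\]
For each $d'\in\mathcal N$, apply Lemma~\ref{lem:cover} to the sets $N(u)\setminus W$ with weights $\beta\gamma\omega_u(d')/\Delta$. Bounding a maximum of exponentials by their sum yields
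\[
\E_W\max_{d'\in\mathcal N}\sum_{u\text{ dense}}\chi_u\omega_u(d')\le O^*(\beta|W|)+\frac\Delta{\beta\gamma}\bigl(r\log(3/\beta^2)+o(1)\bigr)\lesssim\beta|W|.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:stable}
For $d\in[0,B-t]^W$ we have $\Phi(t\one+d)-\Phi(t\one)\le-4\delta^2\|d\|_1$.
\end{claim}

\begin{proof}
Apply \eqref{eq:Phi} to $t\one+d$. The vector $f-e^{-t/2}$ is supported on at most $n/2$ coordinates, so $\|f-\bar f\|_2^2\ge\frac12\|f-e^{-t/2}\|_2^2$. It thus suffices to show, for $y\in[t,B]$, that
\[
\varphi(y)-\varphi(t)-\tfrac12a\eta\bigl(e^{-t/2}-e^{-y/2}\bigr)^2\le-4\delta^2(y-t).
\]
Since $ay_*e^{-y_*}=x_*y_*$, we have $-\varphi''\gtrsim1$ on $[y_*,y_*+r]$ for some $r\gtrsim1$. Hence $-\varphi'\gtrsim\delta$ on $[t,y_*+r]$, which settles the case $y\le y_*+r$.

Now let $y>y_*+r$. If $|y-x_*|\ge\frac12\min\{r,|x_*-1|\}$, then $J_*-\varphi(y)\gtrsim1$ by Lemma~\ref{lem:J}. Otherwise $y_*<1<y$, and the squared term is $\gtrsim1$. In both cases the inequality follows, because $\varphi(y)\le J_*$ and $J_*-\varphi(t)\lesssim\delta$.
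\end{proof}

Condition on $Y\setminus W$, and put $U=L\setminus N(Y\setminus W)$. By Claim~\ref{cl:small} and binomial domination, the event $|Y\cap W|>\beta\bn/4$ has probability at most $e^{-\beta\bn/8}$ under $\nu$ and in the model $(W,U,\gamma)$. It is therefore negligible under $\bar\nu_{\gamma\one_W}$ too. Since $\cW^\circ$ fails with negligible probability, the constraint $\cW$ has negligible effect on the conditional law. That is, on average over $Y\setminus W$, the law of $Y\cap W$ is within negligible total variation distance of the model $(W,U,\gamma)$.

Let $y$ be the profile supplied for this model by Lemma~\ref{lem:MF}; its entries are at most $2b$. The additional field $s$ only increases the mean size, so $\Delta\E_W|Y\cap W|\le\E_W\|y\|_1+o(1)$. Put $t'=t-\delta^3$ and $d=(y-t')_+$. Near-maximality of $y$ gives
\begin{align*}
-O^*(\xi|W|)&\le\Phi_{W,U,\gamma}(y)-\Phi_{W,U,\gamma}(y-d)\\
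&\le\sum_{v\in W}\bigl(S_b(t+d_v)-S_b(t)\bigr)+3\delta^2\|d\|_1-a\sum_{u\in U}\omega_u(d)\\
&\le\Phi(t\one+d)-\Phi(t\one)+3\delta^2\|d\|_1+a\Err\\
&\le-\delta^2\|d\|_1+a\Err.
\end{align*}
The second line uses $\gamma+\log(t/t')\le3\delta^2$ and $y-d\le t\one_W$. The third uses $\one_U(u)=e^{-t(1-(P\one_W)_u)}-\chi_u$, and the fourth is Claim~\ref{cl:stable}. By Claim~\ref{cl:err},
\[
\Delta\E_W|Y\cap W|\le\bigl(t-\delta^3+O^*(\beta/\delta^2)\bigr)|W|+o(1)<t|W|,
\]
contradicting \eqref{eq:inside}.
\end{proof}

\subsection{Disagreement components are small}

Call $v\in Y$ \emph{good} if $|N(v)\setminus N(Y\setminus\Tw(v))|\ge(e^{-t}-2\delta)\Delta$, and \emph{bad} otherwise. Bad vertices may occur in clumps, so we select representatives of them. For $F\subseteq R$ and $f\in F$ put
\[
H(F)=\Bigl\{v\in R:\sum_{f'\in F}\cd(f',v)\ge\theta\Delta\Bigr\},\qquad R_f=R\setminus\bigl(\Tw(f)\cup H(\{f'\in F:f'<f\})\bigr).
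\]
Call $F$ a \emph{witness} for $Y$ if $|N(f)\setminus N(Y\cap R_f)|<(e^{-t}-\delta)\Delta$ for every $f\in F$. Shrinking $F$ enlarges the sets $R_f$, so subsets of witnesses are witnesses. Put $\hat y=y_*+\sqrt\delta$ and $\hat x=x_*+\sqrt\delta$.

\begin{lemma}\label{lem:joint}
Let $T_1,F\subseteq T\subseteq R$, where $|T|\le\beta\bn/(4\Delta)$ and no two vertices of $T_1$ are twins. Under $\bar\nu$, the probability that $Y\in\cW^\circ$, $T\subseteq Y$, every vertex of $T_1$ is good, and $F$ is a witness is at most
\[
(\hat y/\Delta)^{|T_1|}(B/\Delta)^{|T\setminus T_1|}e^{-\Gamma\delta|F|/2}.
\]
\end{lemma}

\begin{proof}
Let $Y$ belong to this event. Delete $T$ and all twins of vertices of $T_1$ from $Y$, obtaining $Y_0\in\cW$. The sets $N(v)\setminus N(Y\setminus\Tw(v))$, for $v\in T_1$, are pairwise disjoint and avoid $N(Y_0)$. Hence
\begin{equation}\label{eq:remove}
\bar\nu(Y)\le\bar\nu(Y_0)\lambda_R^{|Y\setminus Y_0|}e^{-a(e^{-t}-2\delta)|T_1|}.
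\end{equation}
Let $\psi(Y)=\frac\Gamma\Delta\sum_{f\in F}\sum_{u\in N(f)}\chi(N(u)\cap R_f)$. By the definition of $R_f$, its load is at most $2\Gamma\theta=\beta\gamma$. Since $F$ is a witness,
\[
\Gamma\delta|F|\le\psi(Y)\le\psi(Y_0)+\beta\gamma|Y\setminus Y_0|.
\]
We may thus multiply the right side of \eqref{eq:remove} by $e^{\psi(Y_0)+\beta\gamma|Y\setminus Y_0|-\Gamma\delta|F|}$. Summing over $Y_0$ and over the deleted twins bounds the probability by
\[
(\lambda_Re^{\beta\gamma})^{|T|}\Bigl[(1+2\lambda_R)^{\theta\Delta}e^{-a(e^{-t}-2\delta)}\Bigr]^{|T_1|}e^{-\Gamma\delta|F|}\,\E_{\bar\nu}e^\psi.
\]
Proposition~\ref{prop:empty} gives $\E_{\bar\nu}e^\psi\le e^{\Gamma\delta|F|/2}$. As $b\exp(-ae^{-y_*})=y_*$, each vertex of $T_1$ receives a factor $(1+O^*(\delta))y_*/\Delta\le\hat y/\Delta$.
\end{proof}

We now adapt the tree-graph moment bound of Aizenman and Newman \cite{AN}.

\begin{lemma}\label{lem:tail}
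Let $Y\sim\bar\nu$, and let $X$ be drawn independently from the corresponding measure on $L$. There is $c=c(\Delta,\eta,K)>0$ such that, for $\ell\le cn$, the probability that $G[X\cup Y]$ contains a connected set of $\ell$ vertices is $O(ne^{-c\ell})$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the event that such a set exists and both samples lie in their windows $\cW^\circ$. It suffices to bound $\PP(\mathcal A)$. On $\mathcal A$, fix such a set $\cC$.

\emph{A spanning tree.} Carry out the following construction on each side; we describe it for $R$. Starting from $F=\varnothing$, scan the bad vertices of $\cC\cap R$ in increasing order. Add each one to $F$ if $F$ remains a witness, and reject it otherwise. Comparing the definitions of a bad vertex and a witness shows that a rejected vertex $v$ satisfies
\[
\sum_{v'\in Y\cap H(F)}\cd(v,v')\ge\delta\Delta\ge\theta\Delta.
\]
Let each rejected vertex outside $H(F)$ choose a \emph{link} to a vertex of $Y\cap H(F)$. Then let each vertex of $H(F)\setminus F$ that was rejected or chosen choose a link to a vertex of $F$. Each choice is made independently, with probabilities proportional to codegrees. Given $X$ and $Y$, any specified pairs are thus all links with probability at most $\prod\cd(v,v')/(\theta\Delta)$.

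The links form disjoint trees of depth at most two, each centered at a vertex of $F$. We call them \emph{bushes}. They contain every bad vertex of $\cC$. Let $\cC^+\subseteq X\cup Y$ be the union of $\cC$ and the bushes, so that $|\cC^+|\le2\ell$. Extend the links to a spanning tree $\mathcal T$ of $\cC^+$, using first as many twin pairs as possible and then edges of $G$. Root $\mathcal T$ at the center of a bush if there is one, and anywhere otherwise.

Call a vertex \emph{primary} if it lies in no bush and is joined to its parent by an edge of $G$. Primary vertices are good. No two are twins: twins lie in the same component of the forest formed by the links and twin pairs of $\mathcal T$, and only the top vertex of such a component can be primary.

\emph{Describing a tuple.} Given $(v_1,\dots,v_m)\in\cC^m$, grow a subtree of $\mathcal T$ from the root in $m$ stages. At stage $i$, add the path from the current subtree to $v_i$. For every bush that this path meets, also add the links leading to its center. A stage is described by its starting vertex, at most four initial links within the bush of that vertex, and then some number $l_i\ge0$ of \emph{moves}. A move follows one edge of $G$ or one twin pair. If it enters a bush, then that bush is disjoint from the current subtree, since $\mathcal T$ is a tree. In this case the move also records the at most four links that connect the entry vertex, the exit vertex and the center. The description determines the tuple, and the final subtree has at most $5\sum_i(l_i+1)$ vertices.

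Give a description the product of the following weights:
\begin{itemize}
\item $\hat x/\Delta$ or $\hat y/\Delta$ for each primary vertex, according to its side;
\item $B/\Delta$ for each other vertex except the root;
\item $\cd(v,v')/(\theta\Delta)$ for each link $vv'$;
\item $e^{-\Gamma\delta/2}$ for each center except the root.
\end{itemize}
Take $c$ small enough that $2\ell\le\beta\bn/(4\Delta)$. By Lemma~\ref{lem:joint}, applied on both sides, this weight bounds the probability that $\mathcal A$ holds and the description occurs.

\emph{Summing the weights.} Since $\sum_{v'}\cd(v,v')=\Delta^2$, the choices for a link from a given vertex, together with its new endpoint, have total weight at most $B/\theta$. The moves that end at a primary vertex have total weight at most $\hat y$ from a vertex of $L$, and at most $\hat x$ from a vertex of $R$. All other moves from a given vertex have total weight at most
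\[
\theta B+O\bigl(B(B/\theta)^4e^{-\Gamma\delta/2}\bigr)\le\delta,
\]
because $\Gamma\ge\theta^{-1/2}$. Taking powers of the resulting $2\times2$ matrix, sequences of $l$ moves have total weight $O(\varrho^l)$, where
\[
\varrho=\delta+\sqrt{(\hat x+\delta)(\hat y+\delta)}.
\]
Lemma~\ref{lem:J} gives $1-\varrho\gtrsim1$. On $\mathcal A$ at least $\ell^m$ descriptions occur, so
\[
\ell^m\PP(\mathcal A)\le2n\sum_{l_1,\dots,l_m\ge0}\Bigl(5\sum_i(l_i+1)\Bigr)^m\prod_iO(\varrho^{l_i})\le2n\,m!\,C^m,
\]
with $C=C(\eta,K)$. The last step uses $x^m\le m!s^{-m}e^{sx}$, with $s>0$ so small that $\varrho e^{5s}<1$. Taking $m=\lfloor\ell/(eC)\rfloor$ gives $\PP(\mathcal A)\le2ne^{-m}$.
\end{proof}

\subsection{The algorithms}\label{sec:midalg}

Apply Proposition~\ref{prop:phase} with $\Omega=\{|X|>|Y|\}$. At $b=1/(4a)$, binomial domination gives $|Y|<\bn$ with high probability. This excludes type $(y_*,x_*)$, so $\mu_{a,b}(\Omega)\ge1/2$ by Lemma~\ref{lem:types}.

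For every $b$, the same lemma shows that a sample from $\pi_b$ has type $(x_*,y_*)$ except with negligible probability. It also shows that the two marginals of $\pi_b$ are within negligible distance of the measures in Lemma~\ref{lem:tail}. This gives condition (ii).

For condition (i), let $I,I'$ both have type $(x_*,y_*)$. Passing to $(I_j,I_j')$ preserves the total count on each side. So if one of these hybrids is outside $\Omega$, then one of them has neither of the two types. By the involution and Lemma~\ref{lem:types}, this has probability at most $2e^{-(\zeta-O^*(\xi))\bn}$ for each of the at most $2n$ values of $j$.

We can therefore count and sample in $\Omega$, and by symmetry in $\{|Y|>|X|\}$. The event $|X|=|Y|$ is negligible by Lemma~\ref{lem:types}. Adding the two estimates, or choosing a phase in proportion to them, proves Theorem~\ref{thm:mid}.

\section{Proof of Theorem~\ref{thm:high}}\label{sec:high}

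Put $z=a/\Delta=\log(1+\lambda)$, $p=\lambda/(1+\lambda)\le z$ and $\alpha=\eta/50$. By taking $C_0$ large we make $\alpha^2a/\log a$ as large as we wish. The two phases are now
\[
\Omega=\{|N(Y)|\le n/2\},\qquad\Omega'=\{|N(X)|\le n/2\}.
\]

\subsection{Containers from the spectral gap}

For $F\subseteq R$ let $\cl(F)=\{v\in R:|N(v)\setminus N(F)|<\alpha\Delta\}$.

\begin{lemma}\label{lem:container}
Every $T\subseteq R$ has a \emph{fingerprint} $F\subseteq T$ with $T\subseteq\cl(F)$ and $|N(F)|\ge\alpha\Delta|F|$. If $|N(F)|\le0.8n$, then $|\cl(F)|\le(1-\alpha)|N(F)|$.
\end{lemma}

\begin{proof}
Add vertices of $T\setminus\cl(F)$ to $F$ one at a time until none remain. For $C=\cl(F)$ we have $(1-\alpha)|C|\le\langle\one_{N(F)},P\one_C\rangle\le|N(F)|$. So $|N(F)|\le0.8n$ implies $|C|\le0.9n$, and \eqref{eq:gap} gives $\|P\one_C\|_2^2\le(1-5\alpha)|C|$. By Cauchy--Schwarz, $(1-\alpha)^2|C|\le(1-5\alpha)|N(F)|\le(1-\alpha)^3|N(F)|$.
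\end{proof}

\begin{lemma}\label{lem:highphase}
For all $b\le a$, the event $|N(Y)|>n/10$ is negligible under $\pi_b=\mu_{a,b}(\cdot\mid\Omega)$. The complement of $\Omega\cup\Omega'$ is negligible under $\mu_{a,a}$.
\end{lemma}

\begin{proof}
The sets with $Y=\varnothing$ already have weight $e^{a\bn}$. For $F\subseteq C$ we have $\sum_{F\subseteq Y\subseteq C}\lambda^{|Y|}=p^{|F|}e^{z|C|}$. Fingerprints have size at most $\bn/\alpha$, and
\[
\Sigma:=\sum_{|F|\le\bn/\alpha}p^{|F|}\le a^{\bn/\alpha}(1+p/a)^n\le e^{\alpha a\bn/20}.
\]
Consider the independent sets with $|N(Y)|>n/10$ for which the fingerprint $F$ of $Y$ has $|N(F)|\le0.8n$. They satisfy $|N(Y)|\ge|\cl(F)|+\alpha n/10$. Their total weight is therefore at most $e^{a\bn}\Sigma e^{-\alpha a\bn/10}$, a negligible fraction of $e^{a\bn}$. This proves the first assertion.

For the second, apply this bound on both sides. It remains to consider sets whose two fingerprints each have more than $0.8n$ neighbors. Given the fingerprints, such a set is confined to at most $0.4n$ vertices. The total weight of these sets is at most $\Sigma^2e^{0.4a\bn}$, again a negligible fraction of $e^{a\bn}$.
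\end{proof}

\subsection{Disagreement components at high fugacity}

\begin{lemma}\label{lem:hightail}
The set $\Omega$ satisfies condition (ii) of Proposition~\ref{prop:phase}.
\end{lemma}

\begin{proof}
Under $\pi_b$, the set $X$ is dominated by a $p$-random subset of $L$. So let $X$ be $p$-random, and let $Y$ be drawn independently from its marginal under $\pi_b$. This marginal is $\nu$ restricted to a downward-closed family. Call $T\subseteq R$ \emph{joined} if it lies in one component of $G[X\cup T]$.

Let $q_T$ be the probability that $T\ne\varnothing$ is the intersection of $R$ with a component of $G[X\cup Y]$. In that case $|N(T)|\le n/2$, the set $T$ is joined, and $X$ avoids $N(T)\cap N(Y_0)$, where $Y_0=Y\setminus T$. By FKG for product measures, the last two events have joint probability at most $\PP(T\text{ joined})e^{-z|N(T)\cap N(Y_0)|}$. Also $\nu(Y)\le\nu(Y_0)\lambda^{|T|}e^{-z|N(T)\setminus N(Y_0)|}$. Summing over $Y_0$ gives
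\[
q_T\le\lambda^{|T|}e^{-z|N(T)|}\,\PP(T\text{ joined}).
\]
Let $\lambda'=(1+\alpha/2)\lambda$ and $p'=\lambda'/(1+\lambda')$, so that $p'\le\log(1+\lambda')\le(1+\alpha/2)z$. Group the sets $T$ by their fingerprints. Lemma~\ref{lem:container} gives $(1+\lambda')^{|\cl(F)|}e^{-z|N(F)|}\le e^{-\alpha^2a|F|/2}$, and hence
\begin{equation}\label{eq:qT}
\sum_T(1+\alpha/2)^{|T|}q_T\le\sum_{F\ne\varnothing}e^{-\alpha^2a|F|/2}(2z)^{|F|}\,\PP(F\cup T'\text{ joined}),
\end{equation}
where $T'$ is an independent $p'$-random subset of $\cl(F)\setminus F$.

Each $v\in T'$ has $\sum_{f\in F}\cd(v,f)\ge\Delta/2$. Let it choose independently a link to one $f\in F$, with probability proportional to $\cd(v,f)$ and thus at most $2\cd(v,f)/\Delta$. If $F\cup T'$ is joined, then $F$ is connected by paths consisting of at most one link, two edges of $G$, and at most one more link. So $F$ lies in a tree of links and edges of $G$ with $j\le4|F|$ vertices, all in $F\cup T'\cup X$.

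Give edges of $G$ weight $1$, and pairs $v,v'\in R$ weight $2\cd(v,v')/\Delta$. A given tree is present with probability at most $(2z)^{j-|F|}$ times the product of its edge weights. The weights at each vertex sum to at most $3\Delta$. There are at most $4^j$ rooted plane trees on $j$ vertices, and at most $2^j$ ways to place $F$ in one. Therefore
\[
\sum_{|F|=k}(2z)^k\,\PP(F\cup T'\text{ joined})\le2n\sum_{j\le4k}(48a)^j\le4n(48a)^{4k}.
\]
Since $(48a)^4e^{-\alpha^2a/2}\le1/2$, the sum \eqref{eq:qT} is at most $4n$. A component that meets $R$ in $T\ne\varnothing$ has at most $(\Delta+1)|T|$ vertices, and the lemma follows.
\end{proof}

Condition (i) of Proposition~\ref{prop:phase} follows from Lemma~\ref{lem:highphase}, because the right part of a hybrid lies in $Y\cup Y'$. At $b=b_0$ we have $\E|N(Y)|\le b_0n$, so $\mu_{a,b_0}(\Omega)\ge1/2$. We can thus count and sample in $\Omega$, and by symmetry in $\Omega'$.

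Choose one of the two phases in proportion to its estimated weight and sample from it. Reject if the chosen phase is $\Omega'$ and the sample lies in $\Omega$. Up to the estimation error, the acceptance probability is at least $1/2$. This samples from $\Omega\cup\Omega'$, and estimating the acceptance probability gives the weight of that union. By Lemma~\ref{lem:highphase}, Theorem~\ref{thm:high} follows.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an absolute $K$ such that $\eta^K\le c_0\eta/2$ and $\eta^{-K}\ge C_0\eta^{-2}\log(1/\eta)$ for all $\eta\le1/2$. Take $A$ from Theorem~\ref{thm:mid}, and enlarge it so that $\eta^A\le c_0\eta/10$. If the class is nonempty, then $1/\Delta\le\eta^A$.

Theorem~\ref{thm:crit} covers $\lambda\Delta\le e+c_0\eta$. For larger $\lambda$, monotonicity and $\log(1+x)\ge x-x^2/2$ give
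\[
a\ge e+c_0\eta-5/\Delta\ge e+\eta^K.
\]
Theorem~\ref{thm:mid} then applies if $a\le\eta^{-K}$, and Theorem~\ref{thm:high} applies otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $c=2^{-A}$. In case (i), $\kappa(G)\le D/\Delta$, so Theorem~\ref{thm:main} applies with $\eta=(D/\Delta)^{1/A}\le\min\{1/2,(D/\Delta)^c\}$. In case (ii), Lemma~\ref{lem:spec} gives $\kappa(G)\le c^2+\Delta/n\le2^{-A}$ for large $n$, and we take $\eta=1/2$.
\end{proof}

\end{document}
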